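\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inv}[4]{\langle #1,#2 : #3 \mid #4\rangle}
\newcommand{\suf}{\trianglelefteq}

\begin{document}
\title[Implication for Distributional Invariances]{Implication Among Distributional Invariances Is Undecidable for Two Variables and for Three Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

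\begin{abstract}
Interventional Markov properties use a graph to list invariances, that is, marginal or conditional distributions on which two experimental regimes agree.
We ask which invariances follow from a given list of invariances when no graph is assumed.
For strictly positive distributions on finite state spaces, we first prove that this problem is undecidable, in fact $\Pi^0_1$-complete, when there are only two variables.
We then prove the same when there are only three distributions.
Neither number can be lowered.
More generally, once we fix which pairs of distributions may be compared, the problem is solvable in polynomial time if these pairs form a forest, and is undecidable otherwise.
Invariances relative to one observational distribution therefore have a complete calculus, while invariances between all pairs of regimes have no effective axiomatization and no exact, effective graphical representation.
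\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

When a system is measured under several experimental conditions, much of the causal information in the data lies in what does not change.
If the conditional distribution of $X_B$ given $X_C$ is the same in two regimes, then it can be estimated in one and used in the other, and the equality restricts the causal structures that could have produced the data.
Such invariances are the basis of invariant prediction \cite{PBM16}, of the usual assumptions on distribution shift \cite{SJP12}, and of Markov equivalence under general interventions \cite{YKU18}.

Solus \cite{S19} studies invariances for mixed graph models by encoding them as separation statements in a formal independence model.
That paper contrasts two interventional Markov properties.
The $\I$-Markov property, which extends that of Yang, Katcoff and Uhler \cite{YKU18}, compares each interventional distribution with the observational one.
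The controlled $\I$-Markov property of Kocaoglu, Jaber, Shanmugam and Bareinboim \cite{KJSB19} compares every pair of distributions.
In both cases the invariances are generated by a graph.
However, invariances are statements about distributions, and they may equally come from tests or from knowledge of how the experiments were run.
This raises a question that, to our knowledge, has not been considered: which invariances follow from which, and does the answer depend on whether we compare with one reference distribution or compare all pairs?

The corresponding question for conditional independence (CI) has a long history.
Studen\'y \cite{S92} proved that CI has no finite complete set of inference rules, and Li \cite{L23} and K\"uhne and Yashfe \cite{KY22} proved that CI implication is undecidable.
These two undecidability proofs build algebraic structures out of independence and functional dependence among an unbounded number of variables.
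Invariances can force neither of these, since a family of identical distributions satisfies every invariance.
Related results on comparing distributions suggest a simpler theory.
Ibinson, Linden and Winter \cite{ILW07} showed that monotonicity is the only inequality for the relative entropies between the margins of two distributions, and Hirvonen \cite{H23} axiomatized functional dependence together with equalities between one-variable margins.

We show that the theory is simple exactly when the comparisons contain no cycle.
We first prove that invariance implication is undecidable for strictly positive distributions of two variables (Theorem~\ref{thm: two variables}).
The only nontrivial statements in that case say that two regimes agree on $f(x_1)$, $f(x_2)$, $f(x_2\mid x_1)$, $f(x_1\mid x_2)$ or $f(x_1,x_2)$.
We then show that three regimes can simulate any number of regimes by means of auxiliary variables, so the problem is also undecidable for one observational and two interventional distributions (Theorem~\ref{thm: three regimes}).
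Finally, we classify all patterns of comparisons: forests give a polynomial-time problem, and every other pattern gives an undecidable one (Theorem~\ref{thm: dichotomy}).

\section{Formal Invariance Models and Implication}
\label{sec: models}

Let $X_1,\ldots,X_p$ be variables with finite state spaces, and let $R$ be a finite set of \emph{regimes}.
A \emph{setting} is a family $(f^{(r)})_{r\in R}$ of strictly positive probability mass functions on the product of these state spaces.

\begin{definition}
\label{def: invariance}
For $r,s\in R$ and disjoint $B,C\subset[p]$, the \emph{invariance} $\inv rsBC$ holds in a setting if
\[
f^{(r)}(x_B\mid x_C)=f^{(s)}(x_B\mid x_C)\qquad\text{for all }x.
\]
A \emph{formal invariance model} is a set of such symbols.
It is \emph{probabilistic} if it is the set of all invariances that hold in some setting.
\end{definition}

We write unions of sets of variables by juxtaposition, and we call a function \emph{free of $B$} if it does not depend on $x_B$.
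For $S\subset[p]$, define the likelihood ratio
\[
\rho_{rs}(S):=f^{(r)}(x_S)/f^{(s)}(x_S),
\]
regarded as a function of $x$.
If $\rho_{rs}(BC)$ is free of $B$, then summing $f^{(r)}(x_{BC})=\rho_{rs}(BC)f^{(s)}(x_{BC})$ over $x_B$ shows that it equals $\rho_{rs}(C)$.
Hence
\begin{equation}
\label{eqn: ratio}
\inv rsBC\text{ holds}\iff\rho_{rs}(BC)=\rho_{rs}(C)\iff\rho_{rs}(BC)\text{ is free of }B.
\end{equation}
We use \eqref{eqn: ratio} throughout, and often state invariances in the last form.

\subsection{The implication problem}

\begin{definition}
\label{def: implication}
A set $\Sigma$ of invariances \emph{implies} an invariance $\sigma$ if $\sigma$ holds in every setting that satisfies $\Sigma$, whatever the finite state spaces.
The \emph{implication problem} is to decide this, given $p$, $R$, $\Sigma$ and $\sigma$.
The \emph{comparison graph} of $\Sigma$ is the simple graph on $R$ that joins $r\neq s$ whenever some member of $\Sigma$ compares them.
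\end{definition}

Recall that a problem is in $\Pi^0_1$ if its negative instances are recursively enumerable.
A $\Pi^0_1$-complete problem is equivalent to the complement of the halting problem, and so it is undecidable.
For state spaces of given sizes, the existence of a counterexample to an implication is a sentence over the real field, and is decidable by Tarski's theorem.
Trying all sizes shows that the implication problem is in $\Pi^0_1$, just as for CI \cite{AKNS20}.

\subsection{Invariances in $\I$-Markov properties}
\label{subsec: I-Markov}
In the theory of interventional Markov equivalence, $R$ is a collection $\I$ of intervention targets, and $\emptyset\in\I$ indexes the observational distribution.
The second condition of the $\I$-Markov property in \cite{S19} requires $\inv{\emptyset}{I}BC$ whenever a corresponding $m$-separation holds in the interventional graph $\GG^\I$.
Its comparison graph is thus contained in a star with center $\emptyset$.
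The second condition of the controlled $\I$-Markov property requires invariances $\inv IJBC$ for arbitrary $I,J\in\I$, and its comparison graph can be complete.
We consider arbitrary lists of either shape, whether or not they come from a graph $\GG$.

\section{Invariance Implication for Two Variables}
\label{sec: two variables}

We begin with an example of what a cycle of comparisons can do.

\begin{example}
\label{ex: square}
Let $p=2$, and suppose that four regimes $a,b,c,d$ satisfy
\begin{equation}
\label{eqn: square}
\begin{gathered}
\inv ab12,\qquad \inv cd12,\\
\inv ac2\emptyset,\qquad \inv bd2\emptyset,\qquad \inv bd21.
\end{gathered}
\end{equation}
The first four statements give $\rho_{ab}(12)=\rho_{ab}(2)=\rho_{cd}(2)=\rho_{cd}(12)$.
Rearranging, we get $\rho_{ac}(12)=\rho_{bd}(12)$, and this function is free of $2$ by the fifth statement.
So $\inv ac21$ holds, although no chain of premises equates these two conditionals.
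We also get $\rho_{ac}(1)=\rho_{bd}(1)$; that is,
\begin{equation}
\label{eqn: product}
f^{(a)}(x_1)f^{(d)}(x_1)=f^{(b)}(x_1)f^{(c)}(x_1).
\end{equation}
\end{example}

Thus invariances can express a pointwise product identity among distributions of $X_1$.
By passing from $X_1$ to $X_2$ and back, they can also say that one list of distributions of $X_1$ is obtained from another by applying a common Markov kernel, as in Blackwell's comparison of experiments \cite{B53}.
These two relations are enough for our first main theorem.

\begin{theorem}
\label{thm: two variables}
The implication problem is $\Pi^0_1$-complete for $p=2$, even when the conclusion has the form $\inv rs1\emptyset$.
\end{theorem}

The proof is in Appendix~\ref{app: two variables}.
It follows the Hellinger transform $t\mapsto\sum_x\prod_i\mu_i(x)^{t_i}$ of a list of distributions \cite{T91}.
A common kernel can only increase the transform, while a product identity lets us move the argument $t$ without changing the value.
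Together they let us run a system of affine contractions on $t$.
If an infinite run approaches a prescribed hyperplane, then a chain of inequalities closes up, and the equality case of H\"older's inequality forces two distributions to coincide.
If no run does, then we construct a counterexample whose states are essentially the runs of bounded length.

We choose the contractions to encode the infinite Post correspondence problem.
Representing words by binary expansions and comparing them through a squared difference is a standard device for probabilistic automata; see \cite{BC03}.
Our construction of the counterexample was suggested by the large-sample converses to the monotonicity of the Hellinger transform in \cite{MPST21,FFHT24}, although it does not use those results.

For $p=1$, every nontrivial invariance says that two distributions are equal, and implication amounts to connectivity in a graph.
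So the number of variables in Theorem~\ref{thm: two variables} is the smallest possible.

\section{Invariance Implication for Three Distributions}
\label{sec: three regimes}

The instances in Theorem~\ref{thm: two variables} have many regimes.
In applications it is more common to have many variables and few experiments.
Our second main theorem shows that this case is no easier.

\begin{theorem}
\label{thm: three regimes}
Every instance of the implication problem can be transformed, in polynomial time, into an instance with three regimes that has the same answer.
Consequently, the implication problem is $\Pi^0_1$-complete for $|R|=3$.
\end{theorem}

The proof is in Appendix~\ref{app: three regimes}.
Call the three regimes $0,1,2$.
We represent a regime $j$ of the given instance by a new variable $c_j$, through the distribution
\begin{equation}
\label{eqn: virtual}
Q_j(x_{[p]}):=\sum_{x_{c_j}}f^{(2)}(x_{[p]}\mid x_{c_j})\,f^{(0)}(x_{c_j}).
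\end{equation}
This is the result of standardizing regime $2$ to the distribution that $X_{c_j}$ has in regime $0$.
The work is to express invariances among the $Q_j$ by invariances among the three actual regimes, without imposing anything else on the $Q_j$.

The two theorems limit what any calculus or graphical representation of invariances can achieve.

\begin{corollary}
\label{cor: consequences}
Each of the following holds for $p=2$, and also for $|R|=3$.
\begin{enumerate}[1.]
\item No recursively enumerable system of inference rules is sound and complete for invariance implication.
\item No computable function of the instance bounds the number of states needed for a counterexample to a false implication.
\item It is undecidable whether a formal invariance model is probabilistic.
\end{enumerate}
\end{corollary}

\begin{proof}
A system as in (1) would make the true implications recursively enumerable, and the false ones already are.
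A bound as in (2) would reduce the problem to Tarski's theorem.
For (3), there are finitely many formal models for given $p$ and $R$, and $\Sigma$ implies $\sigma$ if and only if every probabilistic model containing $\Sigma$ contains $\sigma$.
In each case the implication problem would be decidable.
\end{proof}

In particular, consider any class of graphs with a decidable separation criterion, such that the graphs for given $p$ and $R$ form a computable finite list.
By (3), the invariance models of these graphs cannot be exactly the probabilistic ones, even for three regimes.

\begin{remark}
\label{rmk: densities}
Both problems remain $\Pi^0_1$-hard if settings may consist of strictly positive densities with respect to a product of $\sigma$-finite measures, with equalities understood almost everywhere.
Indeed, our counterexamples are finite, and so they remain counterexamples.
Our proofs that an implication holds use only \eqref{eqn: ratio}, H\"older's inequality, interchanges of nonnegative sums, and continuity of the Hellinger transform.
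For integrals, the last two are Tonelli's theorem and dominated convergence.
\end{remark}

\section{Comparing Alternative Patterns of Invariances}
\label{sec: comparing}

It remains to locate the boundary of decidability.
For this we need the much easier case of two regimes $r,s$.
For $C\subset S$, write $C\suf S$ for the invariance $\inv rs{S\setminus C}C$.

\begin{proposition}
\label{prop: two regimes}
For two regimes, implication can be decided in polynomial time, and the following rules are sound and complete.
\begin{enumerate}[\rm(R1)]
\item $S\suf S$.
\item If $C\suf S$ and $C\subset C'\subset S'\subset S$, then $C'\suf S'$.
\item If $C_i\suf S_i$ and $C_i\subset S_{i+1}$ for all $i\in\mathbb Z/n\mathbb Z$, then $C_1\cap\cdots\cap C_n\suf S_i$ for all $i$.
\end{enumerate}
\end{proposition}

The ideas behind Proposition~\ref{prop: two regimes} are known.
With two regimes, an invariance is a CI statement about the regime indicator, and (R3) combines the cyclic argument of Studen\'y \cite{S92} with the intersection property.
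Completeness uses a strictly positive version of the secret-sharing construction of \cite{ILW07}.
We give a proof in Appendix~\ref{app: comparing}, where we also deduce the following classification.

\begin{theorem}
\label{thm: dichotomy}
Let $\Gamma$ be a finite simple graph.
Consider the implication problem for instances whose regimes are the vertices of $\Gamma$ and whose comparison graph is a subgraph of $\Gamma$.
\begin{enumerate}[1.]
\item If $\Gamma$ is a forest, then the problem can be decided in polynomial time.
\item If $\Gamma$ contains a cycle, then the problem is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm: dichotomy} separates the two shapes of lists described in Subsection~\ref{subsec: I-Markov}.
Lists of invariances relative to the observational distribution are tractable for any number of interventions.
For $\I=\{\emptyset,I,J\}$, allowing $f^{(I)}$ to be compared with $f^{(J)}$ already gives an undecidable problem.
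The same happens in a $2\times2$ factorial design in which we only compare regimes that differ in one factor, since these comparisons form a $4$-cycle.

\begin{remark}
\label{rmk: reference}
When no observational data are available, one may let a fixed interventional distribution serve as the reference \cite{YKU18,S19}.
That device is used for invariances generated by a graph.
Theorem~\ref{thm: dichotomy} shows that it has no analogue for arbitrary lists: no algorithm can turn every instance into one with a single reference regime and the same answer, even if it may add variables and regimes.
\end{remark}

\section{Discussion}
\label{sec: discussion}

We studied distributional invariances as a logical theory in their own right.
Their implication problem is undecidable for two variables and for three distributions, and it is decidable for a given pattern of comparisons exactly when that pattern has no cycle.
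The undecidability involves no CI assumptions and no zero probabilities.

Our counterexamples have large state spaces, and by Corollary~\ref{cor: consequences} this cannot be avoided.
If the state spaces are bounded in advance, or if the distributions are Gaussian, then the problem is decidable by Tarski's theorem, and it would be interesting to determine its complexity.
For general densities we have proved hardness only, and we do not know whether every false implication has a finite counterexample.
Finally, Example~\ref{ex: square} gives a valid rule that is not visible in any single pair of regimes.
A useful, necessarily incomplete, collection of such rules could be applied to check the output of invariance tests for consistency.

\appendix

\section{Preliminary Definitions and Results}
\label{app: preliminaries}

In the appendices, a \emph{distribution} is a strictly positive probability mass function on a finite set.
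A \emph{kernel} is a Markov kernel $K(y\mid x)$ between finite sets whose entries are all strictly positive, and $(\mu K)(y):=\sum_x\mu(x)K(y\mid x)$.
The following is our source of undecidability.

\begin{theorem}[Ruohonen \cite{R85}, Finkel \cite{F15}]
\label{thm: PCP}
The following problem is $\Pi^0_1$-complete.
Given finitely many pairs $(u_i,v_i)$ of nonempty words over $\{0,1\}$, decide whether there is an infinite sequence $i_1,i_2,\ldots$ with $u_{i_1}u_{i_2}\cdots=v_{i_1}v_{i_2}\cdots$.
\end{theorem}

We call such a sequence an \emph{infinite match}.
The next lemma is the classical monotonicity of the Hellinger transform.

\begin{lemma}
\label{lem: holder}
Let $\mu_1,\ldots,\mu_n$ be distributions on one set, let $K$ be a kernel, and let $t$ be a probability vector, possibly with zero entries.
Then
\[
\sum_x\prod_i\mu_i(x)^{t_i}\leq\sum_y\prod_i(\mu_iK)(y)^{t_i},
\]
with equality only if all $\mu_i$ with $t_i>0$ coincide.
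\end{lemma}

\begin{proof}
For each $y$, H\"older's inequality gives $\sum_xK(y\mid x)\prod_i\mu_i(x)^{t_i}\leq\prod_i(\mu_iK)(y)^{t_i}$.
Since $K$ is strictly positive, equality forces the $\mu_i$ with $t_i>0$ to be proportional, and hence equal.
Now sum over $y$.
\end{proof}

Our auxiliary variables take positive real values and have prescribed conditional moments.

\begin{lemma}
\label{lem: moments}
Let $h$ be a positive function on a finite set $\Omega$.
\begin{enumerate}[1.]
\item For all sufficiently large $T$, there is a kernel $\kappa$ from $\Omega$ to $\{1/T,T\}$ with mean $h$; that is, $\sum_y y\,\kappa(y\mid x)=h(x)$ for all $x$.
\item For every $M>1/\min h$, there is a kernel $\kappa$ from $\Omega$ to a set of three positive numbers that has mean $h$ and satisfies $\sum_y\kappa(y\mid x)/y=M$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), it suffices that $1/T<h<T$.
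For (2), choose $h_0$ with $1/M<h_0<\min h$, and then $T>\max h+M$, so that $1/T<h_0<T$.
Consider the triangle with vertices $(y,1/y)$ for $y\in\{1/T,h_0,T\}$.
The point $(h(x),M)$ exceeds $(h_0,1/h_0)$ in both coordinates, so it lies strictly above the lines of the two sides through that vertex, which have negative slopes.
Its coordinates sum to less than $T+1/T$, so it lies strictly below the third side.
It is therefore an interior point, and we let $\kappa(\cdot\mid x)$ be its barycentric coordinates.
\end{proof}

\section{Lemmata and Proofs for Section~\ref{sec: two variables}}
\label{app: two variables}

A \emph{system} consists of finitely many unknown distributions and finitely many constraints of the following two kinds:
\begin{enumerate}
\item[(P)] $gg'=hh'$ pointwise;
\item[(K)] $(\mu_1,\ldots,\mu_n)\succeq(\nu_1,\ldots,\nu_n)$, meaning that some kernel $K$ satisfies $\mu_iK=\nu_i$ for all $i$.
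\end{enumerate}
An unknown may be repeated within a constraint.
In a solution the unknowns may live on different finite sets, provided that the four unknowns in a constraint (P) share a set, as do the unknowns on either side of a constraint (K).

\begin{lemma}
\label{lem: systems}
Given a system, one can compute a set $\Sigma$ of invariances on two variables, whose regimes include the unknowns of the system, with the following properties.
\begin{enumerate}[1.]
\item In any setting satisfying $\Sigma$, the $X_1$-margins of these regimes solve the system.
\item If the system has a solution in which $\mu$ and $\mu'$ are different distributions on the same set, then $\Sigma$ does not imply $\inv{\mu}{\mu'}1\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each constraint (P), add four regimes $a,b,c,d$ and the invariances \eqref{eqn: square}, and equate the $X_1$-margins of $a,b,c,d$ with those of $g,h,h',g'$, respectively.
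For each constraint (K), add regimes $r_i,s_i$ for $i\in[n]$ and the invariances
\begin{gather*}
\inv{\mu_i}{r_i}1\emptyset,\qquad\inv{r_1}{r_i}21,\qquad\inv{r_i}{s_i}2\emptyset,\\
\inv{s_1}{s_i}12,\qquad\inv{s_i}{\nu_i}1\emptyset.
\end{gather*}
If these hold, then (P) follows from \eqref{eqn: product}, and (K) holds with $K$ the composition of $f^{(r_1)}(x_2\mid x_1)$ and $f^{(s_1)}(x_1\mid x_2)$.
This proves (1).

For (2), note that we may split a point of one of the sets into several points that share its mass equally.
This preserves (P) and the inequality $\mu\neq\mu'$.
It also preserves (K), since we can merge the points before applying a kernel and split them afterwards.
So we may assume that all unknowns live on one set $\Omega$ with $|\Omega|\geq2$.
We use $\Omega$ as the state space of both variables, and we put $f^{(\nu)}(x_1,x_2)=\nu(x_1)/|\Omega|$ for each unknown $\nu$.

Consider a constraint (P), and let $u:=g/h=h'/g'$.
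By Lemma~\ref{lem: moments}(1), there are a surjection $\beta:\Omega\to\{1/T,T\}$ and a kernel $\kappa(x_2\mid x_1)$, constant in $x_2$ on each fiber of $\beta$, under which $\beta(X_2)$ has mean $u(x_1)$.
Put
\[
f^{(b)}=h(x_1)\kappa,\qquad f^{(d)}=g'(x_1)\kappa,\qquad f^{(a)}=\beta(x_2)f^{(b)},\qquad f^{(c)}=\beta(x_2)f^{(d)}.
\]
The $X_1$-margins of $f^{(a)}$ and $f^{(c)}$ are $hu=g$ and $g'u=h'$.
In particular, $\beta(X_2)$ has mean $1$ in both regimes $b$ and $d$.
As it takes only two values, these regimes have the same $X_2$-margin, and then so do $a$ and $c$.
The other three invariances in \eqref{eqn: square} are immediate.

Consider a constraint (K) with kernel $K$, and let $J$ be the kernel with all entries $1/|\Omega|$.
For small $\varepsilon>0$, both $K_1:=(K-\varepsilon J)/(1-\varepsilon)$ and $K_2:=(1-\varepsilon)\mathrm{Id}+\varepsilon J$ are kernels, and $K_1K_2=K$.
The required invariances hold for
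\[
f^{(r_i)}=\mu_i(x_1)K_1(x_2\mid x_1),\qquad f^{(s_i)}=(\mu_iK_1)(x_2)K_2(x_1\mid x_2).\qedhere
\]
\end{proof}

We only use (P) and (K) in the following combination.
A \emph{link} from a list of pairs $(\mu_m,\mu'_m)_{m\in[n]}$ to a list of pairs $(\nu_m,\nu'_m)_{m\in[n]}$ consists of new unknowns $g_m,g'_m,h_m,h'_m$ and the constraints
\[
(\mu_m,\mu'_m)_m\succeq(g_m,g'_m)_m,\qquad g_mg'_m=h_mh'_m\ \ (m\in[n]),\qquad(h_m,h'_m)_m\succeq(\nu_m,\nu'_m)_m.
\]
Here each $\succeq$ is a single constraint (K) between lists of length $2n$.

\begin{lemma}
\label{lem: link}
Let all $\mu_m,\mu'_m,\nu_m,\nu'_m$ be distributions on a set $\Omega$.
\begin{enumerate}[1.]
\item If the link can be satisfied, then for every probability vector $t$ on $[n]$,
\[
\sum_x\prod_m(\mu_m\mu'_m)(x)^{t_m/2}\leq\sum_x\prod_m(\nu_m\nu'_m)(x)^{t_m/2},
\]
with equality only if $\mu_m=\mu'_m$ whenever $t_m>0$.
\item The link can be satisfied if there is a map $\phi:\Omega\to\Omega$ such that
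\begin{equation}
\label{eqn: domination}
\sum_{x\in\phi^{-1}(y)}\sqrt{\mu_m(x)\mu'_m(x)}<\sqrt{\nu_m(y)\nu'_m(y)}\qquad\text{for all $m$ and $y$}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemma~\ref{lem: holder} to both constraints (K), giving weight $t_m/2$ to each member of the $m$th pair.
The two middle terms agree because $g_mg'_m=h_mh'_m$.

For (2), let $\Omega^+:=\Omega\sqcup D$, where $D$ consists of $2n$ new points $d_m,d'_m$.
For small $\eta>0$, extend $\mu_m,\mu'_m$ by zero and put
\[
g_m:=(1-\eta|\Omega^+|)\mu_m+\eta,\qquad g'_m:=(1-\eta|\Omega^+|)\mu'_m+\eta.
\]
These are the images of $\mu_m,\mu'_m$ under one kernel from $\Omega$ to $\Omega^+$.
For $x\in\Omega$, put
\[
h_m(x):=\sqrt{g_m(x)g'_m(x)\frac{\nu_m(\phi(x))}{\nu'_m(\phi(x))}},\qquad
h'_m(x):=\sqrt{g_m(x)g'_m(x)\frac{\nu'_m(\phi(x))}{\nu_m(\phi(x))}}.
\]
Let $(h_m,h'_m)$ equal $(\lambda_m,\eta^2/\lambda_m)$ at $d_m$, $(\eta^2/\lambda'_m,\lambda'_m)$ at $d'_m$, and $(\eta,\eta)$ on the rest of $D$.
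Then $g_mg'_m=h_mh'_m$ for any positive $\lambda_m,\lambda'_m$.

The values on $\Omega$ are smooth functions of $\eta$ near $0$.
At $\eta=0$, condition \eqref{eqn: domination} says that the pushforwards of $h_m|_\Omega$ and $h'_m|_\Omega$ under $\phi$ are strictly smaller than $\nu_m$ and $\nu'_m$ at every point.
In particular, the masses $h_m(\Omega)$ and $h'_m(\Omega)$ are then less than $1$.
The functions $h_m,h'_m$ have total mass $1$ when
\[
\lambda_m+\frac{\eta^2}{\lambda'_m}=1-h_m(\Omega)-(2n-2)\eta,\qquad
\lambda'_m+\frac{\eta^2}{\lambda_m}=1-h'_m(\Omega)-(2n-2)\eta.
\]
At $\eta=0$ these equations have a positive solution, at which the Jacobian is the identity.
By the implicit function theorem, they have a positive solution for all small $\eta$ that is continuous at $0$.

It remains to find a kernel $L$ from $\Omega^+$ to $\Omega$ that sends each $h_m$ to $\nu_m$ and each $h'_m$ to $\nu'_m$.
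Let $(H_\Omega\ H_D)$ be the matrix whose $2n$ rows are the $h_m,h'_m$, and let $V$ be the matrix whose rows are the corresponding $\nu_m,\nu'_m$.
Fix a kernel $L_\Omega$ on $\Omega$ so close to the map $\phi$ that $V-H_\Omega L_\Omega$ has positive entries at $\eta=0$.
At $\eta=0$ the square matrix $H_D$ is diagonal with positive diagonal.
So, for small $\eta$, the matrix
\[
L_D:=H_D^{-1}(V-H_\Omega L_\Omega)
\]
exists and has positive entries.
Its rows sum to $1$, because $H_DL_D\mathbf 1=\mathbf 1-H_\Omega\mathbf 1=H_D\mathbf 1$.
The rows of $L_\Omega$ and $L_D$ together form the required kernel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: two variables}}
Membership in $\Pi^0_1$ was shown in Section~\ref{sec: models}.
Let $(u_i,v_i)_i$ be an instance of the problem in Theorem~\ref{thm: PCP}.
Replace the letters $0$ and $1$ by $01$ and $10$.
This does not change the answer, and now no infinite concatenation of the words is eventually constant.
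Two such concatenations are therefore equal if and only if they are binary expansions of the same real number.

\subsubsection*{Encoding the words}
Build a directed graph $\DD$ with a root $0$ and, for each $i$, a directed cycle through the root with $2|u_i|+2|v_i|$ edges.
The cycles are disjoint apart from the root.
Label each edge by a pair $(j,b)\in[4]\times\{0,1\}$ so that, along the $i$th cycle, the bits $b$ that are paired with $j$ spell $u_i$ for $j=1,2$ and spell $v_i$ for $j=3,4$.
All walks below start at the root.
Infinite walks correspond to infinite sequences $i_1,i_2,\ldots$.

Let $\cS:=\{0,1\}^4$.
For an edge $e$ with label $(j,b)$, let $\tau_e:\cS\to\cS$ overwrite coordinate $j$ with $b$, and define an operator on functions $z:\cS\to\mathbb R$ by
\[
(T_ez)(s):=\tfrac12\bigl(z(s)+z(\tau_es)\bigr).
\]
Put $q(s):=(s_1-s_3)(s_2-s_4)$, and for a walk $\pi=e_1\cdots e_n$ put $q_\pi:=T_{e_n}\cdots T_{e_1}q$.
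On a polynomial that is affine in each coordinate, $T_e$ substitutes $(s_j+b)/2$ for $s_j$.
Hence $q_\pi(s)=q(y)$, where $y_j=0.b_1\cdots b_k+2^{-k}s_j$ in binary and $b_1,\ldots,b_k$ are the bits paired with $j$ along $\pi$.
Every cycle contributes a bit to every coordinate.
So, if $\pi_n$ denotes the first $n$ edges of an infinite walk, then
\[
q_{\pi_n}(s)\longrightarrow\bigl(0.u_{i_1}u_{i_2}\cdots\;-\;0.v_{i_1}v_{i_2}\cdots\bigr)^2,
\]
uniformly in $s$ and in the walk.
The limit is a continuous function on the compact space of index sequences, and it vanishes exactly at the infinite matches.
We conclude the following.
\begin{enumerate}[(A)]
\item If there is an infinite match, then $q_{\pi_n}\to0$ along some infinite walk.
\item If there is none, then there is an $N$ such that $q_\pi(s)>0$ for all $s\in\cS$ and all walks $\pi$ of length $N$.
\end{enumerate}

\subsubsection*{The system}
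An \emph{index} is either a pair $(v,s)$, with $v$ a vertex of $\DD$ and $s\in\cS$, or a further symbol $o$.
For each index $k$ we take two unknowns $\mu_k,\mu'_k$.
A \emph{rule} is a list of replacements $(k,l)\mapsto(\tilde k,\tilde l)$ of one pair of indices by another.
Each rule contributes one link to the system.
For each replacement in the rule, the first list of this link contains the pairs $(\mu_k,\mu'_l)$ and $(\mu_l,\mu'_k)$, and the second list contains $(\mu_{\tilde k},\mu'_{\tilde l})$ and $(\mu_{\tilde l},\mu'_{\tilde k})$ in the same positions.
We use the following rules.
\begin{itemize}
\item For each edge $e$ from $v$ to $v'$, the \emph{edge rule} consists of the replacements
\[
\bigl((v,s),(v,\tau_es)\bigr)\mapsto\bigl((v',s),o\bigr),\qquad s\in\cS.
\]
\item The \emph{test rule} consists of the replacements
\[
(o,o)\mapsto\bigl((0,s),(0,s')\bigr),\qquad s,s'\in\cS\text{ with }q(s)+q(s')=0.
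\]
\end{itemize}
Let $\Sigma$ be the set of invariances that Lemma~\ref{lem: systems} assigns to this system.
We show that $\Sigma$ implies $\inv{\mu_o}{\mu'_o}1\emptyset$ if and only if there is an infinite match.

\subsubsection*{An infinite match forces the invariance}
Assume (A), and take a solution of the system on a common set.
Put $w_k:=\sqrt{\mu_k\mu'_k}$ and $W:=\sum_xw_o(x)$.
For a probability vector $t$ on $\cS$, put
\[
H_v(t):=\sum_x\prod_{s\in\cS}w_{(v,s)}(x)^{t_s}.
\]
This function is continuous, and it is at most $1$ by H\"older's inequality.
We apply Lemma~\ref{lem: link}(1) to a rule by choosing a probability vector on its replacements and dividing the weight of each replacement equally between its two pairs.
A replacement $(k,l)\mapsto(\tilde k,\tilde l)$ of weight $\alpha$ then contributes the factor $(w_kw_l)^{\alpha/2}$ on the left and $(w_{\tilde k}w_{\tilde l})^{\alpha/2}$ on the right.

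Let $T_e^*t:=\sum_st_s(\delta_s+\delta_{\tau_es})/2$ be the adjoint of $T_e$.
The rule for an edge $e$ from $v$ to $v'$, followed by the Cauchy--Schwarz inequality, gives
\[
H_v(T_e^*t)\leq\sum_x\Bigl(w_o(x)\prod_sw_{(v',s)}(x)^{t_s}\Bigr)^{1/2}\leq\bigl(W\,H_{v'}(t)\bigr)^{1/2}.
\]
Let $e_1e_2\cdots$ be the walk in (A), fix any $t$, and put $t^{(n)}:=T^*_{e_1}\cdots T^*_{e_n}t$.
Iterating the last inequality, we obtain
\[
H_0(t^{(n)})/W\leq(1/W)^{2^{-n}},\qquad\text{while}\qquad\sum_sq(s)t^{(n)}_s=\sum_sq_{\pi_n}(s)t_s\longrightarrow0.
\]
A limit point $\bar t$ of the sequence $t^{(n)}$ thus satisfies $H_0(\bar t)\leq W$ and $\sum_sq(s)\bar t_s=0$.

Since $q$ takes only the values $-1,0,1$, the vector $\bar t$ gives equal mass to $q^{-1}(1)$ and $q^{-1}(-1)$.
It is therefore a convex combination of vectors $(\delta_s+\delta_{s'})/2$ with $q(s)+q(s')=0$.
Using the coefficients of this combination as weights in the test rule gives $W\leq H_0(\bar t)$.
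So equality holds in this application of Lemma~\ref{lem: link}(1), and $\mu_o=\mu'_o$.
By Lemma~\ref{lem: systems}(1), $\Sigma$ implies the invariance.

\subsubsection*{Without an infinite match there is a counterexample}
Assume (B), and choose $\gamma>0$ so that $3^N-\gamma2^Nq_\pi(s)\leq-1$ for all $s$ and all walks $\pi$ of length $N$.
Let $\Omega_0$ consist of the walks of length at most $N$, including the empty walk, and one further point $\bot$.
Define functions $z_k$ on $\Omega_0$ by $z_o:=0$ and
\[
z_{(v,s)}(x):=
\begin{cases}
3^n-\gamma2^nq_x(s)&\text{if $x$ is a walk of length $n$ that ends at $v$,}\\
-1&\text{otherwise.}
\end{cases}
\]
We claim that for each rule there is a map $\phi:\Omega_0\to\Omega_0$ such that, for all $x$ and all replacements $(k,l)\mapsto(\tilde k,\tilde l)$ in the rule,
\begin{equation}
\label{eqn: gain}
(z_k+z_l)(x)+1\leq(z_{\tilde k}+z_{\tilde l})(\phi(x)).
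\end{equation}
For the test rule, let $\phi$ send everything to the empty walk.
Then the left side is $1$ and the right side is $2-\gamma(q(s)+q(s'))=2$.
Now consider the rule for an edge $e$ from $v$ to $v'$.
If $x$ is a walk of length $n<N$ that ends at $v$, put $\phi(x):=xe$.
The left side is then $2\cdot3^n+1-\gamma2^{n+1}q_{xe}(s)$, and the right side is $3^{n+1}-\gamma2^{n+1}q_{xe}(s)$.
For every other $x$, put $\phi(x):=\bot$.
All $z_{(v,s)}(x)$ are then at most $-1$, so the left side is at most $-1$, and the right side equals $-1$.
This proves \eqref{eqn: gain}.

Put $w_k:=\zeta\,(2|\Omega_0|)^{2z_k}$, with $\zeta>0$ so small that each total mass $w_k(\Omega_0)$ is less than $1/2$.
By \eqref{eqn: gain}, for every $y\in\Omega_0$,
\[
\sum_{x\in\phi^{-1}(y)}\sqrt{w_k(x)w_l(x)}\leq\tfrac12\sqrt{w_{\tilde k}(y)w_{\tilde l}(y)}.
\]
Let $\Omega:=\Omega_0\sqcup\{*,*'\}$ and $0<\varepsilon<1/4$.
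Define $\mu_k=\mu'_k=w_k$ on $\Omega_0$, and
\[
\mu_k(*)=\mu'_k(*')=1-w_k(\Omega_0)-\varepsilon,\qquad\mu_k(*')=\mu'_k(*)=\varepsilon.
\]
Extend each $\phi$ by sending $*$ and $*'$ to $\bot$.
At both new points, $\sqrt{\mu_k\mu'_l}\leq\sqrt\varepsilon$ for all $k,l$.
So, for small $\varepsilon$, condition \eqref{eqn: domination} holds for every link.
Different links introduce different unknowns, and hence Lemma~\ref{lem: link}(2) extends the $\mu_k,\mu'_k$ to a solution of the whole system.
Since $\mu_o\neq\mu'_o$, Lemma~\ref{lem: systems}(2) shows that $\Sigma$ does not imply the invariance.
\hfill$\square$

\section{Lemmata and Proofs for Section~\ref{sec: three regimes}}
\label{app: three regimes}

In this appendix the actual regimes are $0,1,2$.
For positive functions $F$ and $F'$, write $F\sim_BF'$ if $F/F'$ is free of $B$.
A \emph{ratio condition} is a condition of the form
\begin{equation}
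\label{eqn: ratio condition}
\rho_{rs}(UV)\sim_B\rho_{r's'}(UV'),
\end{equation}
where $r\neq s$, $r'\neq s'$, the sets $U,V,V'$ are pairwise disjoint, and $B\subset U$.
The sets $V$ and $V'$ may be empty.
The main step of the proof is that three regimes suffice to express such conditions.

\begin{lemma}
\label{lem: ratio conditions}
For each ratio condition one can construct a set $\Lambda$ of boundedly many invariances among the regimes $0,1,2$, using boundedly many new variables, with the following properties.
\begin{enumerate}[1.]
\item Every setting that satisfies $\Lambda$ satisfies the ratio condition.
\item Every setting on the old variables that satisfies the ratio condition is the margin of a setting that satisfies $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We change each side of \eqref{eqn: ratio condition} by a sequence of moves until the two sides become the same expression.
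Let $\{r,s,t\}=\{0,1,2\}$.
A \emph{move} from $\rho_{rs}(UV)$ to $\rho_{ts}(Ua)$ introduces a new variable $a$ and the three invariances
\begin{equation}
\label{eqn: move}
\begin{gathered}
\rho_{rs}(UVa)\text{ is free of }a,\qquad\rho_{ts}(UVa)\text{ is free of }V,\\
\rho_{tr}(UVa)\text{ is free of }B.
\end{gathered}
\end{equation}
Since $\rho_{ts}=\rho_{tr}\rho_{rs}$, these invariances give
\[
\rho_{rs}(UV)=\rho_{rs}(UVa)\sim_B\rho_{ts}(UVa)=\rho_{ts}(Ua).
\]
Applying a move to the reciprocal $\rho_{sr}(UV)$ and taking reciprocals again gives a \emph{reciprocal move} from $\rho_{rs}(UV)$ to $\rho_{rt}(Ua)$.
The two kinds of move take us around the cycle of subscripts
\[
02\to12\to10\to20\to21\to01\to02.
\]
On each side of \eqref{eqn: ratio condition}, we make at most five moves to reach the subscript $02$.
One more move on each side leads to $\rho_{12}(Ua)$ and $\rho_{12}(Ua')$.
All variables introduced so far are distinct.
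Finally, we make a reciprocal move from each of these to $\rho_{10}(Uz)$, using the \emph{same} new variable $z$ on both sides.
Let $\Lambda$ be the set of invariances of all these moves.
Under $\Lambda$, both sides of \eqref{eqn: ratio condition} are $\sim_B\rho_{10}(Uz)$, which proves (1).

For (2), suppose that \eqref{eqn: ratio condition} holds, and let $\varphi(x_U)$ be its right side evaluated at a fixed value of $x_{V'}$.
Substituting this value in \eqref{eqn: ratio condition} shows that the left side is $\sim_B\varphi$, and hence so is the right side.

We first show how to realize a move from an expression $\rho_{rs}(UV)\sim_B\varphi$.
Let $h:=\rho_{ts}(UV)/\varphi$, and use Lemma~\ref{lem: moments} to choose a kernel $\kappa(x_a\mid x_{UV})$ with mean $h$.
Given all existing variables, let $X_a$ have conditional distribution
\begin{equation}
\label{eqn: tilt}
\kappa\ \text{ in regimes $r$ and $s$},\qquad\kappa\,x_a/h\ \text{ in regime $t$}.
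\end{equation}
Then $\rho_{rs}(UVa)=\rho_{rs}(UV)$ and $\rho_{ts}(UVa)=\varphi\,x_a$.
So \eqref{eqn: move} holds, and the new expression $\rho_{ts}(Ua)=\varphi\,x_a$ is again $\sim_B\varphi$.
A reciprocal move is realized in the same way, with $1/\varphi$ in place of $\varphi$.
Neither changes the joint distribution of the existing variables in any regime.

Realize all moves up to the subscript $02$ in this way.
For the two moves $02\to12$, use Lemma~\ref{lem: moments}(2) with the same large $M$ on both sides.
In these moves regime $0$ uses the kernel $\kappa$, so
\begin{equation}
\label{eqn: second moment}
\rho_{12}(Ua)=\varphi\,x_a,\qquad\sum_{x_a}f^{(0)}(x_U,x_a)/x_a=Mf^{(0)}(x_U),
\end{equation}
and likewise for $a'$.

It remains to add $z$.
For the last move on the first side, \eqref{eqn: tilt} prescribes a kernel $\kappa(x_z\mid x_U,x_a)$ with mean $h=\varphi\,\rho_{01}(Ua)$ in regimes $1$ and $2$, and $\kappa\,x_z/h$ in regime $0$.
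We take $x_z\in\{1/T,T\}$, with the same large $T$ on both sides.
In each regime we now have a prescribed distribution on $Uaz$ and one on $Ua'z$, and we must realize both at once.

We first check that they have the same margin on $Uz$.
Since $X_z$ takes two values, this margin is determined by the distribution of $X_U$ and the conditional mean of $X_z$ given $X_U$.
In regimes $1$ and $2$, using \eqref{eqn: second moment} for the latter, we have
\[
\sum_{x_a}f^{(1)}(x_U,x_a)\,h=\varphi\,f^{(0)}(x_U),\qquad
\sum_{x_a}f^{(2)}(x_U,x_a)\,h=Mf^{(0)}(x_U).
\]
The same values are obtained with $a'$ in place of $a$.
In regime $0$, the margin on $Uz$ is that of regime $1$ multiplied by $x_z/\varphi$, on both sides.
So the margins agree in all three regimes.

Now fix a regime, with current distribution $f$.
Call $x_z=T$ \emph{rare} if the regime is $1$ or $2$, and call $x_z=1/T$ rare if it is $0$.
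Let $e(x_U,x_a)$ and $e'(x_U,x_{a'})$ be the two prescribed joint probabilities with the rare value.
They are $O(1/T)$, because $\kappa(T\mid\cdot)\leq h/T$ and $\kappa(1/T\mid\cdot)/(Th)\leq1/(Th)$.
By the previous paragraph, they have a common margin $\bar e(x_U)$.
Given all existing variables, let $X_z$ take the rare value with probability
\[
\frac{e(x_U,x_a)\,e'(x_U,x_{a'})}{\bar e(x_U)\,f(x_U,x_a,x_{a'})}.
\]
This number is positive.
It is less than $1$ for large $T$, since $e'\leq\bar e$ and $f$ does not depend on $T$.
Multiplying by $f(x_U,x_a,x_{a'})$ and summing over $x_{a'}$ gives $e$, while summing over $x_a$ gives $e'$.
So both prescribed distributions are realized, and all of $\Lambda$ holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: three regimes}}
Take an instance with variables $[p]$, regimes $R$, premises $\Sigma$ and conclusion $\inv{j_1}{j_2}{B_0}{C_0}$.
Introduce a variable $c_j$ for each $j\in R$.
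We also introduce variables that we call \emph{probes}, each attached to a pair $(j,S)$ with $j\in R$ and $S\subset[p]$.
For each premise $\inv jkBC$ we take two probes $b$ and $b'$, attached to $(j,BC)$ and $(k,BC)$.
We take two more probes $b_1$ and $b_2$, attached to $(j_1,[p])$ and $(j_2,[p])$.

For each probe $b$ attached to $(j,S)$, writing $c=c_j$, we impose the conditions
\begin{enumerate}[(a)]
\item $\rho_{12}(Sbc)$ is free of $S$;
\item $\rho_{12}(cb)\sim_c\rho_{02}(c)$;
\item $\rho_{10}(bS)\sim_b\rho_{12}(bc)$.
\end{enumerate}
We further impose
\begin{enumerate}[(a),start=4]
\item $\rho_{10}(BCb)\sim_B\rho_{10}(BCb')$ for each premise $\inv jkBC$ and its probes $b,b'$;
\item $\rho_{10}([p]b_i)\sim_{[p]}\rho_{i0}([p])$ for $i=1,2$.
\end{enumerate}
Condition (a) is an invariance, and (b)--(e) are ratio conditions.
Let $\Sigma'$ consist of the invariances (a) and those that Lemma~\ref{lem: ratio conditions} assigns to (b)--(e), with separate new variables for each ratio condition.
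This construction takes polynomial time.
We claim that $\Sigma$ implies $\inv{j_1}{j_2}{B_0}{C_0}$ if and only if $\Sigma'$ implies $\inv12{B_0}{C_0}$.

Consider first any setting that satisfies (a)--(c), and define strictly positive distributions $Q_j$ by \eqref{eqn: virtual}.
Let $b$ be a probe attached to $(j,S)$, and let $c=c_j$.
By (a) and (b), we have $\rho_{12}(Sbc)=\rho_{12}(bc)=\beta(x_b)\rho_{02}(c)$ for some positive function $\beta$.
By (c), we then have $\rho_{10}(Sb)=\beta(x_b)\psi(x_S)$ for some $\psi$.
Therefore
\[
Q_j(x_S)=\sum_{x_b,x_c}f^{(2)}(x_S,x_b,x_c)\rho_{02}(c)=\sum_{x_b}\frac{f^{(1)}(x_S,x_b)}{\beta(x_b)}=\psi(x_S)f^{(0)}(x_S),
\]
and so
\begin{equation}
\label{eqn: probe}
\rho_{10}(Sb)=\beta(x_b)\,Q_j(x_S)/f^{(0)}(x_S).
\end{equation}
By \eqref{eqn: probe} and \eqref{eqn: ratio}, condition (d) is now equivalent to the setting $(Q_j)_{j\in R}$ satisfying $\Sigma$.
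Likewise, condition (e) is equivalent to $Q_{j_i}(x_{[p]})/f^{(i)}(x_{[p]})$ being constant, that is, to $Q_{j_i}$ being the margin of $f^{(i)}$ on $[p]$ for $i=1,2$.

Suppose that $\Sigma$ implies its conclusion, and take a setting that satisfies $\Sigma'$.
It satisfies (a)--(e) by Lemma~\ref{lem: ratio conditions}(1).
So $(Q_j)_j$ satisfies $\Sigma$, and hence the conclusion.
By (e), this says that $\inv12{B_0}{C_0}$ holds.

Conversely, let $(Q_j)_{j\in R}$ be a setting that satisfies $\Sigma$ but not the conclusion.
On $[p]$, let $f^{(0)}$ be uniform and let $f^{(i)}=Q_{j_i}$ for $i=1,2$.
We add the new variables one at a time.
For $c=c_j$, let $X_c$ be drawn in regime $2$ from a kernel on $x_{[p]}$ with mean $Q_j/f^{(2)}$, as in Lemma~\ref{lem: moments}(1).
Then $X_c$ has mean $1$ in regime $2$, so $x_cf^{(2)}(x_c)$ is a distribution.
In regimes $0$ and $1$, let $X_c$ have this distribution, independently of the existing variables.
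Then $\rho_{02}(c)=x_c$, and the right side of \eqref{eqn: virtual} is the given $Q_j$.

Next let $b$ be a probe attached to $(j,S)$, with $c=c_j$.
Choose a kernel $\kappa(x_b\mid x_S,x_c)$ with mean $h:=\rho_{12}(Sc)/x_c$.
Let $X_b$ have conditional distribution $\kappa$ in regime $2$ and $\kappa\,x_b/h$ in regime $1$.
Then $\rho_{12}(Sbc)=x_bx_c$, which gives (a) and (b).
It also gives $\sum_{x_b}f^{(1)}(x_S,x_b)/x_b=Q_j(x_S)$.
So in regime $0$ we may give $X_b$ the conditional distribution
\[
\frac{f^{(1)}(x_S,x_b)}{x_b\,Q_j(x_S)}.
\]
Then $\rho_{10}(Sb)=x_b\,Q_j(x_S)/f^{(0)}(x_S)$, which gives (c).

By the equivalences that follow \eqref{eqn: probe}, conditions (d) and (e) hold as well.
Applying Lemma~\ref{lem: ratio conditions}(2) to each ratio condition in turn, we extend the setting to one that satisfies $\Sigma'$.
The margins of $f^{(1)}$ and $f^{(2)}$ on $[p]$ are still $Q_{j_1}$ and $Q_{j_2}$, so $\inv12{B_0}{C_0}$ fails.
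This proves the claim.
The second assertion of the theorem now follows from Theorem~\ref{thm: two variables}.
\hfill$\square$

\section{Proofs for Section~\ref{sec: comparing}}
\label{app: comparing}

\subsection{Proof of Proposition~\ref{prop: two regimes}}
Write $\rho=\rho_{rs}$.
Rules (R1) and (R2) are sound by \eqref{eqn: ratio}.
For (R3), put $H(S):=\sum_{x_S}\sqrt{f^{(r)}(x_S)f^{(s)}(x_S)}$.
By the Cauchy--Schwarz inequality, $H(C)\geq H(S)$ for $C\subset S$, with equality if and only if $C\suf S$.
The hypotheses of (R3) give $H(S_i)=H(C_i)\geq H(S_{i+1})$ around the cycle, so all of these are equalities.
Hence $\rho(S_i)=\rho(C_i)=\rho(S_{i+1})$ for all $i$.
This common function is free of every variable that is missing from some $C_i$, which is the conclusion of (R3).

Now let premises $C_j\suf S_j$ be given, and draw an arrow $j\to k$ whenever $C_j\subset S_k$.
If the sets $C_j$ in a strongly connected component are not all equal, replace each of them by their intersection and recompute the arrows.
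The new premises follow from the old ones by (R3), applied to a closed walk through the component, and they imply the old ones by (R2).
Each step decreases $\sum_j|C_j|$, so the process stops in polynomial time.
At that point the distinct sets $C_j$ correspond to the strongly connected components.
We can therefore arrange these sets in a list in which, for every $j$, the first member contained in $S_j$ is $C_j$.

Let $C\suf S$ be the proposed conclusion.
If $C=S$, or if $C_j\subset C$ and $S\subset S_j$ for some $j$, then it follows by (R1) or (R2).
We show that otherwise it is not implied, which proves both assertions.

We first arrange that the list has a member contained in $S$, and that the first such member is not contained in $C$.
If $C_j\subset S\subset S_j$ for some $j$, then this already holds, and the member is $C_j$.
If not, consider any $j,k$ with $C_j\subset S\subset S_k$.
Then $C_j\neq C_k$, so $C_k$ precedes $C_j$.
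We can thus insert $S$ after every $C_k$ with $S\subset S_k$ and before every $C_j$ contained in $S$.
The first member contained in $S$ is now $S$ itself, and the first member contained in each $S_j$ is still $C_j$.

If the empty set is in the list, then it comes last, and we delete it.
Call the remaining list $F_1,\ldots,F_n$.
Take a sign $\xi_{k,i}\in\{\pm1\}$ for each $k\in[n]$ and $i\in F_k$.
Let $X_i:=(\xi_{k,i})_{k:\,i\in F_k}$ and $y_k:=\prod_{i\in F_k}\xi_{k,i}$, and define
\[
f^{(s)}\propto\prod_{k<n}\bigl(1+\tfrac12y_ky_{k+1}\bigr),\qquad f^{(r)}:=\bigl(1+\tfrac12y_1\bigr)f^{(s)}.
\]
Under $f^{(s)}$, the $y_k$ form a Markov chain of uniform signs in which neighbors have correlation $1/2$.
Given this chain, the blocks $(\xi_{k,i})_{i\in F_k}$ are independent, and any proper part of a block is uniform.
So, for any $A\subset[p]$, conditioning the chain on $X_A$ is the same as conditioning it on those $y_k$ with $F_k\subset A$.
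It follows that $\rho(A)=1+2^{-k}y_k$ for the first such $k$, and $\rho(A)=1$ if there is none.
By \eqref{eqn: ratio}, all the premises hold and $C\suf S$ fails.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm: dichotomy}}
Let $\Gamma$ be a forest, and let $\inv rsBC$ be the conclusion.
We may assume that $r\neq s$ and $B\neq\emptyset$.
If $r$ and $s$ lie in different components, choose two distributions with different conditionals of $X_B$ given $X_C$.
Assigning one to the component of $r$ and the other to all remaining regimes gives a counterexample.

Otherwise there is a unique path from $r$ to $s$.
We claim that the conclusion is implied if and only if, for every edge $\{a,b\}$ of this path, the premises on that edge imply $\inv abBC$.
Sufficiency follows from transitivity of equality.
If the condition fails at an edge, take a counterexample $(f^{(a)},f^{(b)})$ for that edge.
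Assign $f^{(a)}$ to the component of $a$ in the forest with this edge deleted, and assign $f^{(b)}$ to all other regimes.
Every other edge joins two equal distributions, so all premises hold, while the conclusion fails.
Statement (1) now follows from Proposition~\ref{prop: two regimes}.

Suppose instead that $\Gamma$ contains a cycle.
Divide the vertices of the cycle into three nonempty consecutive arcs, and impose $\inv ab{[p]}\emptyset$ on every edge $\{a,b\}$ of the cycle within an arc.
Each arc then carries a single distribution, and every two arcs are joined by an edge of the cycle.
Any instance with three regimes can be written on these three edges, leaving the regimes off the cycle unconstrained.
Statement (2) follows from Theorem~\ref{thm: three regimes}.
\hfill$\square$

\end{document}
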